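\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Np}{N_p^{\epsilon}(\sigma)}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\title[Intrinsic Complexity Below the Mean Square]{Intrinsic Complexity Below the Mean Square:\\ A Sharp Threshold for Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bryson, Zhao and Zhong showed that a random field with continuous covariance $f((x-y)/\sigma)$, $f\in L^2(\R^d)$, needs order $\sigma^{-d}$ terms in a separable approximation with small mean square error. We determine how far this law extends to the $L^p$ error, $1\le p\le 2$, for fields whose linear statistics have equivalent $L^q$ and $L^2$ norms, $2\le q<\infty$. If $1/p+1/q\le1$, the law persists at small tolerances, as in a theorem of Malykhin. Beyond this line no power law is guaranteed. For every such $f$ and $q$ we construct one field that needs only $\sigma^{-o(1)}$ terms, at every fixed tolerance, whenever $1/p+1/q>1$. For even $q$ the field can be strictly stationary. In the same range of $p$ we construct $n$ orthonormal random variables, with the same norm equivalence, that lie within $o(1)$ in $L^p$ of a space of dimension $n^{o(1)}$.
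\end{abstract}
\maketitle

\section{Introduction}
Let $a(x,\omega)$ be a centered random field on $\R^d$ with continuous covariance $f(x-y)$. The field $a_\sigma(x,\omega)=a(x/\sigma,\omega)$, observed on a compact set $D$, has correlation length $\sigma$. Its intrinsic complexity is the least number of terms with which a separable expansion
\begin{equation}\label{eq:sep}
\sum_{n=1}^N\phi_n(x)Y_n(\omega)
\end{equation}
reaches a given relative accuracy. For the mean square error, the Karhunen--Lo\`eve (KL) expansion is optimal. Bryson, Zhao and Zhong \cite[Theorem 3.2]{BZZ} proved that $N\ge c\sigma^{-d}$ whenever $f\in L^2(\R^d)$, and they read this as one degree of freedom for each correlation volume.

If this reading is right, the count should not depend much on how the error is averaged. We therefore measure the error in $L^p(D\times\Omega)$ with $1\le p\le2$, and ask how far the lower bound can be strengthened. To exclude heavy tails, we assume that all linear combinations of values of the field have comparable $L^q$ and $L^2$ norms, for some $2\le q<\infty$. For $q=2$ this is no assumption, and Gaussian fields satisfy it for every $q$. Write $q'=q/(q-1)$. For each continuous covariance $f\in L^2(\R^d)$ the answer is a dichotomy.
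\begin{enumerate}
\item If $q'\le p\le 2$, every such field needs order $\sigma^{-d}$ terms at small tolerances (Theorem \ref{th:lower}).
\item There is one such field which, for all $1\le p<q'$ and every fixed tolerance, needs only $\sigma^{-o(1)}$ terms (Theorem \ref{th:allq}). If $q$ is an even integer, it can be taken strictly stationary (Theorem \ref{th:stat}).
\end{enumerate}
Thus the guaranteed scaling exponent jumps from $d$ to $0$ at $p=q'$. In particular, under the hypotheses of \cite{BZZ} alone, no positive power of $\sigma^{-1}$ is a lower bound for any $p<2$. This is so even for strictly stationary fields with covariance $e^{-|x-y|^2}$ or $e^{-|x-y|}$.

Statement (1) is a short adaptation of a theorem of Malykhin on orthonormal systems \cite[Theorem 4.2]{M2}; see also \cite[Theorem 2]{MR}. Our contribution is statement (2) and its discrete form, Theorem \ref{th:vectors}, which shows that the moment hypothesis in Malykhin's theorem cannot be lowered at all. The closest earlier examples approximate $n$ Walsh or trigonometric functions in $L^p$, $1\le p<2$, in dimension $n^{1-\delta}$ \cite{M1,M3}. Ours reach dimension $n^{o(1)}$ and also satisfy the moment condition.

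Section \ref{sec:form} fixes the definitions. Section \ref{sec:fields} proves the lower bounds and constructs the strictly stationary example. Section \ref{sec:vectors} treats random vectors and deduces the example for all real $q\geq 2$.

\section{Mathematical Formulation}\label{sec:form}
Throughout, $f\in L^2(\R^d)$ is real, continuous and positive definite, with $f(0)=1$. The set $D\subset\R^d$ is compact, has volume $|D|>0$, and carries normalized Lebesgue measure. A \emph{field with covariance $f$} is real, centered and jointly measurable, with $\E[a(x)a(y)]=f(x-y)$. It is \emph{strictly stationary} if all its finite-dimensional distributions are translation invariant.

\begin{definition}
For $1\le p\le2$ and $0<\epsilon<1$, $\Np$ is the least $N$ for which there are $\phi_n\in L^p(D)$ and $Y_n\in L^p(\Omega)$ with
\[
\Big\|a_\sigma-\sum_{n=1}^N\phi_nY_n\Big\|_{L^p(D\times\Omega)}\le\epsilon\,\|a_\sigma\|_{L^p(D\times\Omega)}.
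\]
\end{definition}
For $p=2$ this is the quantity $\underline N^\epsilon$ of \cite{BZZ}.

\begin{definition}
Let $2\le q<\infty$. A family of random variables satisfies $(S_q)$ with constant $\Lambda$ if $\|Z\|_q\le\Lambda\|Z\|_2$ for every finite linear combination $Z$ of its members.
\end{definition}

We use one standard property of $L^q$. For $u\ne0$ let $u^*=|u|^{q-2}u/\|u\|_q^{q-1}$, a unit vector of $L^{q'}$, and let $0^*=0$. By H\"older's inequality, the second derivative of $t\mapsto\|u+tv\|_q^2$ is at most $2(q-1)\|v\|_q^2$. Hence
\begin{equation}\label{eq:smooth}
\|u+v\|_q^2\le\|u\|_q^2+2\|u\|_q\,\E[u^*v]+(q-1)\|v\|_q^2 .
\end{equation}

\begin{remark}\label{re:union}
The middle term in \eqref{eq:smooth} vanishes when $v$ is centered and independent of $u$. So a union of independent centered families, each satisfying $(S_q)$ with constant $\Lambda$, satisfies $(S_q)$ with constant $\sqrt{q}\,\Lambda$.
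\end{remark}

\section{Complexity of a Random Field in $L^p$ and Scaling Laws}\label{sec:fields}
\subsection{Lower Bounds on the Two Sides of the Threshold}
For $p\ge q'$ the problem reduces to the mean square case.

\begin{theorem}\label{th:lower}
Let $a$ be a field with covariance $f$ that satisfies $(S_q)$ with constant $\Lambda$. If $q'\le p\le2$, $0<\epsilon<1/\Lambda$ and $\sigma\le1$, then
\[
\big(1-(\Lambda\epsilon)^p\big)^2\frac{|D|}{\|f\|_{L^2(\R^d)}^2}\,\sigma^{-d}\le\Np\le C(D,f,\Lambda,\epsilon)\,\sigma^{-d}.
\]
\end{theorem}
\begin{proof}
The KL eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $a_\sigma$ satisfy
\begin{equation}\label{eq:HS}
\sum_n\lambda_n=1,\qquad \sum_n\lambda_n^2=\frac1{|D|^2}\iint_{D\times D} f^2\Big(\frac{x-y}\sigma\Big)dxdy\le\frac{\|f\|^2_{L^2(\R^d)}}{|D|}\sigma^d .
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the closed span of the field. By $(S_q)$ and duality, $\Pi$ extends to a map $L^p\to L^2$ of norm at most $\Lambda$. Let $b$ be an expansion \eqref{eq:sep} with relative error at most $\epsilon$, and let $\delta(x)$ be the $L^2$ distance from $a_\sigma(x)$ to the span of $\Pi Y_1,\dots,\Pi Y_N$. Then $\delta(x)\le\min\{1,\Lambda\|a_\sigma(x)-b(x)\|_p\}$. By optimality of the KL expansion,
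\[
\sum_{n>N}\lambda_n\le\|\delta\|_2^2\le\|\delta\|_p^p\le(\Lambda\epsilon)^p .
\]
As in \cite{BZZ}, the Cauchy--Schwarz inequality gives $(1-(\Lambda\epsilon)^p)^2\le N\sum\lambda_n^2$, which is the lower bound.

For the upper bound, note that $1\le\|a(x)\|_p\|a(x)\|_q\le\Lambda\|a(x)\|_p$. Freeze $a_\sigma$ on each cube of a grid of side $\eta\sigma$. Since $f$ is continuous, the $L^2$ error is below $\epsilon/\Lambda$ for a small $\eta$ that does not depend on $\sigma$.
\end{proof}

Below the threshold a much weaker bound remains.

\begin{proposition}\label{pr:log}
Let $a$ be a field with covariance $f$ that satisfies $(S_q)$ with constant $\Lambda$ for some $q>2$. There are $\epsilon_0,c>0$ such that $\Np\ge c|\log\sigma|$ for $1\le p\le2$, $\epsilon\le\epsilon_0$ and small $\sigma$.
\end{proposition}
\begin{proof}
Let $u=a_\sigma(\cdot,\omega)$, and let $b$ be an $N$-term expansion with $L^1$ error at most $\epsilon_0<1$. We have $\E\|u\|_2^2=1$ and $\E\|u\|_q^q\le\Lambda^q$. By the inequalities of H\"older and Markov, there are $\alpha,T>0$, depending only on $q$ and $\Lambda$, such that the event
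\[
\|u\|_2\ge\tfrac12,\qquad\|u\|_q\le T,\qquad\|u-b(\cdot,\omega)\|_1\le T\epsilon_0
\]
has probability at least $\alpha$. On this event $b(\cdot,\omega)$ lies in the $L^1$ ball of radius $2T$ of a space of dimension at most $N$. That ball is covered by $(5/\epsilon_0)^N$ balls of radius $T\epsilon_0$. So with probability at least $\alpha^2(\epsilon_0/5)^N$, two independent copies $u,v$ both lie in the event and satisfy $\|u-v\|_1\le4T\epsilon_0$. If $\epsilon_0$ is small, interpolation between $L^1$ and $L^q$ then gives $\|u-v\|_2\le1/4$, and so $\langle u,v\rangle\ge1/5$. Since $\E\langle u,v\rangle^2=\sum\lambda_n^2$, the result follows from \eqref{eq:HS}.
\end{proof}

\subsection{Approximation by Polynomials of Low Degree and of High Order}
The examples rest on a function that has two good approximations. In $L^q$ it is close to a polynomial with only long monomials, which will give decorrelation. In $L^p$ it is close to a polynomial with only short monomials, which will give a short separable expansion. We first obtain a fixed ratio between the two lengths and then amplify it by composition. Heilman and Ivanisvili \cite{HI} recently used a related iteration of a fixed gain, through multilinear substitution, to disprove the heat smoothing conjecture for $1<p<2$. We need two simultaneous approximations of one function, for all pairs with $p<q'$, and we prove this directly.

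A function on $\{-1,1\}^M$ is identified with its multilinear polynomial, and norms refer to the uniform measure. We write $\deg Q$ and $\ord Q$ for the largest and the smallest degree of a monomial of $Q$. For odd $s$ and $1\le p\le 2$ put
\[
h(z)=\sqrt2\,\sin\Big(\frac\pi4\sum_{j=1}^sz_j\Big),\qquad\kappa(p)=\frac2p\sin^2\frac{p\pi}8 .
\]
The function $h$ is odd and takes the values $\pm1$. The function $\kappa$ is strictly increasing, because $\tan\theta<2\theta$ on $(0,\pi/4]$. The analytic families in the next proof are modeled on Lempert's stationary discs \cite{L}.

\begin{lemma}\label{le:base}
Let $1\le p<2\le q<\infty$ and $\eta>0$. There is $c>0$ such that for all large odd $s$ there are real polynomials $P,W$ with
\begin{enumerate}
\item $\deg P\le(\kappa(p)+\eta)s$ and $\|P-h\|_p\le e^{-cs}$,
\item $\ord W\ge(\kappa(q')-\eta)s$ and $\|W-h\|_q\le e^{-cs}$.
\end{enumerate}
\end{lemma}
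\begin{proof}
It suffices to approximate $\Phi=\exp(\frac{i\pi}4\sum z_j)$ by complex polynomials, since $h=\sqrt2\operatorname{Im}\Phi$.

1) Let $\alpha=\cos\frac{p\pi}8$ and $\beta=\sin\frac{p\pi}8$, so that $\beta<\alpha$. With principal branches, define for $|w|<\alpha/\beta$
\[
F(w)=\prod_{j=1}^s(\alpha+iw\beta z_j)^{2/p}=\sum_{m\ge0}w^mF_m .
\]
Then $F(1)=\Phi$, $\deg F_m\le m$ and $\|F(w)\|_p^p=(\alpha^2+|w|^2\beta^2)^s$. For small $t>0$, Cauchy's formula on $|w|=e^t$ gives
\[
\|F_m\|_p\le\exp\big(-mt+s(\kappa(p)t+Ct^2)\big).
\]
Fix $t$ with $Ct\le\eta/2$. The terms with $m>(\kappa(p)+\eta)s$ have total norm $O(e^{-\eta ts/2})$, and we keep the others.

2) Now let $r=q'$, $\alpha=\cos\frac{r\pi}8$, $\beta=\sin\frac{r\pi}8$, and
\[
\psi(w,z)=(\alpha+iw\beta z)(\alpha-iw^{-1}\beta z)^{1-2/r},\qquad\Psi(w)=\prod_{j=1}^s\psi(w,z_j)=\sum_{m\le s}w^m\Psi_m .
\]
For $r<2$ the Laurent series converges on $|w|>\beta/\alpha$, where $\beta/\alpha<1$. For $r=2$ the second factor is absent. In both cases $\Psi(1)=\Phi$. The highest power of $w$ in $\psi$ is $w^1$, and its coefficient is a constant times $z$. Each term contributing to $\Psi_m$ uses this coefficient for at least $m$ indices $j$. Hence all monomials of $\Psi_m$ have degree at least $m$.

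We claim that, uniformly in $|w|=1$,
\begin{equation}\label{eq:deriv}
\log\|\psi(e^tw,\cdot)\|_q=\kappa(r)t+O(t^2).
\end{equation}
For $r=2$ the left side is $\frac12\log\frac{1+e^{2t}}2$, and the claim is clear. For $r<2$ the left side is smooth near $t=0$, since $\psi$ does not vanish there. Put $u=\alpha+iw\beta z$. On $|w|=1$ we have $\psi=u\,\bar u^{1-2/r}$, so $|\psi|^q=|u|^2$, which has mean $1$. The derivative in $t$ at $0$ is therefore
\begin{align*}
\operatorname{Re}\E\Big[|u|^2\,\frac{w\,\partial_w\psi}{\psi}\Big]
&=\operatorname{Re}\E\Big[iw\beta z\,\bar u+\Big(1-\frac2r\Big)iw^{-1}\beta z\,u\Big]\\
&=\beta^2-\Big(1-\frac2r\Big)\beta^2=\kappa(r).
\end{align*}
This proves \eqref{eq:deriv}. Cauchy's formula on $|w|=e^{-t}$ now gives $\|\Psi_m\|_q\le\exp(mt-s(\kappa(r)t-Ct^2))$. For a small fixed $t$, the terms with $m<(\kappa(r)-\eta)s$ have total norm $O(e^{-\eta ts/2})$, and we keep the others.
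\end{proof}

The composition $Q\circ R$ is obtained by substituting a copy of $R$, in its own set of variables, for each variable of $Q$. It is again multilinear. Degrees multiply under composition, and so do orders.

\begin{lemma}\label{le:comp}
Let $1\le p<\infty$ and let $Q$ have $M$ variables. Let $h'$ be odd with values $\pm1$, and let $\|R-h'\|_p\le\delta\le1/M$. Then
\[
\|Q\circ R-Q\circ h'\|_p\le2M\delta\|Q\|_p .
\]
If also $\|Q-h''\|_p\le\delta_0\le1$, where $h''$ has values $\pm1$, then $\|Q\circ R-h''\circ h'\|_p\le\delta_0+4M\delta$.
\end{lemma}
\begin{proof}
Let $y_i$ and $z_i$ be the values of $R$ and $h'$ on the $i$th set of variables. The pairs $(y_i,z_i)$ are independent, and $z$ is uniform on the cube. By multilinearity,
\[
Q(y)-Q(z)=\sum_{J\ne\emptyset}\partial_JQ(z)\prod_{i\in J}(y_i-z_i).
\]
The factor $\partial_JQ(z)$ involves only the $z_i$ with $i\notin J$. It is a signed average of values of $Q$, so its norm is at most $\|Q\|_p$. By independence, the sum has norm at most $((1+\delta)^M-1)\|Q\|_p\le2M\delta\|Q\|_p$. The second assertion follows from $\|Q\|_p\le2$.
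\end{proof}

\begin{proposition}\label{pr:cube}
Fix $2\le q<\infty$. For each large integer $j$ there are integers $1\le K\le M\le2^j$, an odd function $h:\{-1,1\}^M\to\{-1,1\}$ and a real polynomial $W$ with
\[
\ord W= K,\qquad\|W-h\|_q\le e^{-j^3}.
\]
Moreover, for each $1\le p<q'$ there is $c=c(p,q)>0$ such that, for $j\ge j_0(p,q)$, some real polynomial $P$ satisfies
\[
\deg P\le e^{-cj/\log j}K,\qquad\|P-h\|_p\le e^{-j^3}.
\]
\end{proposition}
\begin{proof}
Let $s=4j^6+1$, $k=\lfloor j/\log_2s\rfloor$ and $M=s^k$. Write $h_0$ for the function in Lemma \ref{le:base}. Among the real polynomials within $e^{-\sqrt s}$ of $h_0$ in $L^q$, let $W_0$ have the largest order. This choice does not involve $p$. Since $\kappa(p)<\kappa(q')$, Lemma \ref{le:base} gives $\tau=\tau(p,q)<1$ and, for large $j$, a polynomial $P_0$ with $\deg P_0\le\tau\ord W_0$ and $\|P_0-h_0\|_p\le e^{-\sqrt s}$.

Let $h,W,P$ be the $k$-fold compositions of $h_0,W_0,P_0$. By Lemma \ref{le:comp} and induction, both errors are at most
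\[
(5s)^{k-1}e^{-\sqrt s}\le4^je^{-2j^3}\le e^{-j^3}.
\]
The lemma applies at each step because $e^{-j^3}\le1/s$. Finally $\deg P\le\tau^k\ord W$, and $k\sim j/(6\log_2j)$.
\end{proof}

\subsection{From a Discrete Noise to a Given Covariance}
Call $\xi=(\xi(\nu))_{\nu\in\Z^d}$ a \emph{$q$-noise} if it is centered and orthonormal, satisfies $(S_q)$, and has uniformly integrable squares. Let $\Gamma_n=\{-n,\dots,n\}^d$. Define $r_p^\delta(n)$ as the least dimension of a deterministic subspace $\cE\subset\R^{\Gamma_n}$ with
\begin{equation}\label{eq:r}
\E\,\dist_{\ell^p}(\xi|_{\Gamma_n},\cE)^p\le\delta^p|\Gamma_n| .
\end{equation}
A moving average turns such a noise into a field with any of our covariances.

\begin{lemma}\label{le:transfer}
For every $q$-noise $\xi$ there is a field $a$ with covariance $f$ that satisfies $(S_q)$, has $\inf_x\|a(x)\|_1>0$, and has the following property. For all $D$, $1\le p\le2$ and $\epsilon$ there are $C,\delta>0$ such that
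\[
\Np\le C\,r_p^\delta(\lceil C/\sigma\rceil),\qquad\sigma\le1 .
\]
If $\xi$ is strictly stationary, so is $a$.
\end{lemma}
\begin{proof}
Since $f\in L^2$, its spectral measure has an even integrable density. The square root of this density yields a real $\varphi\in L^2(\R^d)$ with $f(x-y)=\int\varphi(x-u)\varphi(y-u)du$. Let $(e_m)$ be a real orthonormal basis of $L^2([0,1)^d)$, and let $\xi_m$ be independent copies of $\xi$. Put
\[
\gamma_{m,\mu}(x)=\int_{[0,1)^d}\varphi(x-\mu-u)e_m(u)du,\qquad a^0(x)=\sum_m\sum_{\mu\in\Z^d}\gamma_{m,\mu}(x)\xi_m(\mu).
\]
By Parseval's identity $a^0$ has covariance $f$, and so it has a measurable version. It satisfies $(S_q)$ by Remark \ref{re:union}. Let $a(x)=a^0(x+U)$, where $U$ is independent and uniform on $[0,1)^d$. Conditioning on $U$ shows that $a$ has the same two properties. If $\xi$ is strictly stationary, the law of $a^0$ is invariant under $\Z^d$, and the law of $a$ is invariant under $\R^d$.

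Fix $\eta>0$. Choose an integer $T$ such that $2-2f(v)\le\eta^2$ for $|v|_\infty\le2/T$. Round $x-\lfloor x\rfloor$ and $U$ down to the grid $T^{-1}\Z^d$, and call the results $b(x)$ and $\bar U$. Their sum takes finitely many values. So there is a finite set $\mathcal F$ of pairs $(m,\mu)$ such that, for all $x$,
\begin{equation}\label{eq:finite}
\Big\|a(x)-\sum_{(m,\mu)\in\mathcal F}\gamma_{m,\mu}(b(x)+\bar U)\,\xi_m(\lfloor x\rfloor+\mu)\Big\|_2\le2\eta .
\end{equation}
Here $|\gamma_{m,\mu}|\le1$ and $\eta$ is arbitrary. Hence the variables $a(x)^2$ are uniformly integrable. As they have mean $1$, we get $\inf_x\|a(x)\|_1>0$.

Take $C\ge T^d|\mathcal F|$ so large that, with $n=\lceil C/\sigma\rceil$, all sites in \eqref{eq:finite} lie in $\Gamma_n$ for $x\in D/\sigma$. Let $\cE$ be a smallest space satisfying \eqref{eq:r}, and replace each $\xi_m|_{\Gamma_n}$ by a measurably chosen nearest point of $\cE$. As a function of $x$, the new sum lies in the span of the functions
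\[
\mathbf 1_{\{b(x)=b\}}\,v(\lfloor x\rfloor+\mu),\qquad v\in\cE .
\]
This deterministic space has dimension at most $C\dim\cE$. The replacement adds at most $|\mathcal F|\delta(|\Gamma_n|\sigma^d/|D|)^{1/p}$ to the normalized $L^p$ error, and $|\Gamma_n|\sigma^d$ is bounded. It remains to choose first $\eta$ and then $\delta$ small.
\end{proof}

\subsection{A Strictly Stationary Field with Scaling Exponent Zero}
We now evaluate the polynomials of Proposition \ref{pr:cube} at random signs that depend on $x$ through residues modulo primes. A product of many such signs separates any two points, while a product of few has a short period. This is done at all scales at once.

\begin{theorem}\label{th:stat}
Let $q\ge2$ be an even integer. There is a strictly stationary field with covariance $f$ that satisfies $(S_q)$, such that for all $D$, $1\le p<q'$ and $0<\epsilon<1$,
\[
\Np=\sigma^{-o(1)}\qquad\text{as }\sigma\to0 .
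\]
\end{theorem}
\begin{proof}
By Lemma \ref{le:transfer}, it suffices to construct a strictly stationary $q$-noise with $r_p^\delta(n)\le n^{o(1)}$ for all $1\le p<q'$ and $\delta>0$.

1) \emph{The polynomials.} Fix a large $j_1$, and let $j_{g+1}=j_g^2$. Let $M_g,K_g,h_g,W_g$ come from Proposition \ref{pr:cube} with $j=j_g$. For a given $p<q'$ we also have $P_g$ for large $g$. Put $\delta_g=e^{-j_g^3}$ and $M_{<g}=M_1\cdots M_{g-1}\le4^{\sqrt{j_g}}$. Then $8M_g\delta_{g+1}\le\delta_g$, and as $g\to\infty$,
\begin{equation}\label{eq:gain}
\eta_g:=8M_{<g}\delta_g\to0,\qquad m_g:=M_{<g}\deg P_g=o(K_g).
\end{equation}
By Lemma \ref{le:comp} and downward induction on $g$, the polynomial $W_g\circ\dots\circ W_G$ is within $2\delta_g$ of $h_g\circ\dots\circ h_G$ in $L^q$. The same holds for $P_g\circ\dots\circ P_G$ in $L^p$. For large $g_0$ and $G\ge g_0$ define
\begin{align*}
A_G&=W_1\circ\dots\circ W_G,\\
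B_G&=A_{g_0-1}\circ h_{g_0}\circ\dots\circ h_G,\\
\tilde A_G&=A_{g_0-1}\circ P_{g_0}\circ\dots\circ P_G .
\end{align*}
We have $\frac12\le\|A_G\|_2\le\|A_G\|_q\le2$ for every $G$. Lemma \ref{le:comp} gives
\begin{equation}\label{eq:AB}
\|A_G-B_G\|_q\le\eta_{g_0},\qquad\|\tilde A_G-B_G\|_p\le\eta_{g_0}.
\end{equation}
Since $\|B_G\|_\infty$ depends only on $g_0$, the variables $A_G^2$ are uniformly integrable.

2) \emph{The noise.} Let $R_t=2^{t^2}$. For $x\in\Z^d$ write $x_t=\lfloor x/R_t\rfloor\in\Z^d$. Put $t_1=0$ and $t_g=4^{j_g}$ for $g\ge2$, and let $I_g=\{t_g,\dots,t_{g+1}-1\}$. For $t\in I_g$, let $\ell_{t,1},\dots,\ell_{t,M_g}$ be the first primes exceeding $2^{q(2t+1)/K_g}$. By Bertrand's postulate,
\begin{equation}\label{eq:primes}
\log_2\ell_{t,i}\le M_g+q(2t+1)/K_g .
\end{equation}
Define the labels $H_{g,i}(x)=(x_t\bmod\ell_{t,i})_{t\in I_g}$. The variables of $A_G$ are indexed by words $\mathbf i=(i_1,\dots,i_G)$ with $1\le i_g\le M_g$. Let $X(\cdot)$ denote independent uniform signs, one for each value of the argument, and put
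\[
z_{\mathbf i}(x)=X\big(\mathbf i,\,H_{1,i_1}(x),\dots,H_{G,i_G}(x),\,x_{t_{G+1}}\big).
\]
For each $x$, the vector $z(x)=(z_{\mathbf i}(x))_{\mathbf i}$ is uniform on the cube. Let $V$ be independent and uniform on $\{0,\dots,R_{t_{G+1}}-1\}^d$, and set
\[
\xi_G(x)=A_G(z(x+V))/\|A_G\|_2 .
\]
A shift by an element of $R_{t_{G+1}}\Z^d$ adds a constant to each $x_t$ with $t\le t_{G+1}$, so it only relabels the signs. Hence $\xi_G$ is strictly stationary.

3) \emph{Decorrelation.} We claim that for $0\le k\le q-1$,
\begin{equation}\label{eq:decor}
\E[\xi_G(x)\xi_G(y^1)\cdots\xi_G(y^k)]=0\qquad\text{if }x\notin\{y^1,\dots,y^k\}.
\end{equation}
Condition on $V$ and absorb it into the points. Let $y$ be one of the $y^l$. If $y_{t_{G+1}}\ne x_{t_{G+1}}$, then $z(x)$ and $z(y)$ share no sign. Otherwise there are $g\le G$ and $t\in I_g$ with $x_t\ne y_t$ and $x_{t+1}=y_{t+1}$. Some coordinate of $x_t-y_t$ is then nonzero and has modulus below $2^{2t+1}$. So $H_{g,i}(x)=H_{g,i}(y)$ for fewer than $K_g/q$ letters $i$. Declare these letters forbidden at position $g$.

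Once this is done for all $y^l$, fewer than $K_g$ letters are forbidden at each position $g$. Since $\ord W_g=K_g$, we can choose letters one at a time to find, in every monomial of $A_G$, a word $\mathbf i$ with no forbidden letter. The sign $z_{\mathbf i}(x)$ occurs in none of the vectors $z(y^l)$. This proves \eqref{eq:decor}.

In particular $\xi_G$ is centered and orthonormal. We now use the standard expansion of an even moment (compare \cite{Pi}). In $\E(\sum c_x\xi_G(x))^q$, only those $q$-tuples remain in which every point is repeated. They have at most $q^q$ patterns of coincidences, and each pattern contributes at most $\|\xi_G(0)\|_q^q(\sum c_x^2)^{q/2}$. So $\xi_G$ satisfies $(S_q)$ with constant $4q$.

4) \emph{The approximation.} Fix $p<q'$ and $\delta>0$. We choose $g_0$ large and then let $n\to\infty$. Let $t^*$ be the least integer with $R_{t^*}\ge n^2$, and take any $G$ with $t_{G+1}\ge t^*$. The approximating space may not depend on $V$, so we discard the sites near the shifted grids.

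For $t_{g_0}\le t<t^*$ put $T_t=2^{\lfloor\sqrt t\rfloor}$. Partition $\Z^d$ into the cubic cells on which $\lfloor xT_t/R_t\rfloor$ is constant. Let $\chi_t(x)$ be the indicator that $y\mapsto(y+V)_t$ is constant on the cell of $x$. Let $\chi^*$ be the indicator that $y\mapsto(y+V)_{t^*}$ is constant on $\Gamma_n$. Then $\PP(\chi_t(x)=0)\le d/T_t$ and $\PP(\chi^*=0)\le2d/n$. Set
\[
\tilde\xi(x)=\frac{\tilde A_G(z(x+V))}{\|A_G\|_2}\;\chi^*\prod_{t_{g_0}\le t<t^*}\chi_t(x).
\]
The indicators depend only on $V$, and $z(x+V)$ is uniform given $V$. By \eqref{eq:AB}, for large $g_0$ and $n$,
\begin{equation}\label{eq:err}
\|\xi_G(x)-\tilde\xi(x)\|_p\le4\eta_{g_0}+\Big(\frac{2d}n+\sum_{t\ge t_{g_0}}\frac d{T_t}\Big)^{1/p}\le\delta .
\end{equation}

5) \emph{The dimension.} Consider a monomial of $\tilde A_G$. For $g\ge g_0$, let $J_g$ be the set of letters that occur at position $g$ in its words. Each of the at most $M_{<g}$ prefixes is followed by at most $\deg P_g$ letters, so $|J_g|\le m_g$. Fix $V$ and the signs. As a function of $x\in\Gamma_n$, the contribution of this monomial to $\tilde\xi$ depends only on the following data:
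\begin{itemize}
\item[(a)] $x$ modulo $\rho=R_{t_{g_0}}\prod_{t<t_{g_0}}\prod_i\ell_{t,i}$;
\item[(b)] for each $t_{g_0}\le t<t^*$, with $t\in I_g$, the cell index $\lfloor xT_t/R_t\rfloor$ modulo $T_t\prod_{i\in J_g}\ell_{t,i}$.
\end{itemize}
Indeed, (a) determines all residues at the levels $t<t_{g_0}$. Two cells with the same datum (b) differ by a multiple of $R_t\prod_{i\in J_g}\ell_{t,i}$. They have the same $\chi_t$, and if $\chi_t=1$ they have the same residues $(x+V)_t\bmod\ell_{t,i}$ for $i\in J_g$. The levels $t\ge t^*$ are constant on $\Gamma_n$ when $\chi^*=1$.

The data (a) and (b) involve neither $V$ nor the signs. Summing over the possible sets $J_g$, we find that $\tilde\xi|_{\Gamma_n}$ lies in a deterministic space $\cE_n$, independent of $G$, with
\[
\dim\cE_n\le\rho^d\prod_{t_{g_0}\le t<t^*}2^{M_g}\Big(T_t\max_i\ell_{t,i}^{\,m_g}\Big)^d ,
\]
where $g$ is defined by $t\in I_g$. Here $K_g\le M_g\le\sqrt t$, so $m_gM_g\le t\,m_g/K_g$. By \eqref{eq:gain} and \eqref{eq:primes}, the factor with index $t$ is $2^{o(t)}$. Since $(t^*)^2=O(\log n)$, we get $\dim\cE_n\le n^{o(1)}$.

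6) \emph{The limit.} The laws of the $\xi_G$ on $\R^{\Z^d}$ are tight, and they do not depend on $p$ or $\delta$. Let $\xi$ be a subsequential limit. It is strictly stationary. It is centered and orthonormal by the uniform integrability in step 1. By Fatou's lemma it satisfies $(S_q)$ and, in view of \eqref{eq:err}, it satisfies \eqref{eq:r} with $\cE=\cE_n$ for large $n$. So $\xi$ is the required noise.
\end{proof}

\begin{remark}
For even $q\ge4$ the example can be made nearly Gaussian in every linear statistic. Replace $a$ by $k^{-1/2}(a_1+\dots+a_k)$, with independent copies $a_i$. The covariance, strict stationarity and $(S_q)$ are preserved. The same functions $\phi_n$ serve for all copies, so for fixed $k$ the complexity is still $\sigma^{-o(1)}$. By the Berry--Esseen theorem, every linear statistic of unit variance is within $O(k^{-1/2})$ of the standard normal law in Kolmogorov distance, uniformly. Yet the Gaussian field itself needs order $\sigma^{-d}$ terms at small tolerances for every $1<p\le2$, by Theorem \ref{th:lower}.
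\end{remark}

\section{Approximate Embedding of Random Vectors in $L^p$}\label{sec:vectors}
Suppose that $n$ orthonormal random variables all lie within $\epsilon$ of an $N$-dimensional subspace of $L^p(\Omega)$. For $p=2$ this forces $N\ge(1-\epsilon^2)n$; compare \cite[Theorem 4.1]{BZZ}. If the variables satisfy $(S_q)$ with constant $\Lambda$ and $q'\le p\le2$, it forces $N\ge(1-(\Lambda\epsilon)^p)n$ \cite{M2,MR}.

In the other direction, let $1\le p<2$. Malykhin \cite{M1}, building on Alman and Williams \cite{AW}, approximated the Walsh system with $N=n^{1-\delta}$. For the trigonometric system, Sinai \cite{S} obtained $N=o(n)$ and Malykhin \cite{M3} obtained $N=n^{1-\delta}$. Uniformly bounded systems always need $N\ge cn^{p/2}$ at small tolerances \cite[Theorem 1.1]{M3}, although much smaller dimensions are possible for approximation in measure \cite{M2}. We show that $(S_q)$ gives no power lower bound when $p<q'$.

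\subsection{Orthonormal random variables}
For general $q$ we cannot expand a moment, and we obtain $(S_q)$ by passing to a subfamily. The next lemma is a weak form of the selection theorems of Bourgain \cite{B} and Talagrand \cite{T}. This form has a short proof, which we include.

\begin{lemma}\label{le:select}
Let $2\le q<\infty$, $n\ge2$ and $L\ge n^{1000q}$. Let $\zeta_1,\dots,\zeta_L$ be orthonormal, with $\|\zeta_x\|_q\le2$ and $\|\zeta_x\|_\infty\le L^{1/(2q)}$. Then some $n$ of them satisfy $(S_q)$ with constant $12\sqrt q$.
\end{lemma}
\begin{proof}
Interpolation between $L^2$ and $L^\infty$ gives $\|\sum c_x\zeta_x\|_q^2\le L^{1-1/q}\sum c_x^2$. By duality, $\sum_x(\E[u^*\zeta_x])^2\le L^{1-1/q}$ for every $u\in L^q$. So the proportion of indices $x$ with $|\E[u^*\zeta_x]|>1/n$ is at most $n^{-998}$.

Choose $\xi_1,\dots,\xi_n$ independently and uniformly among the $\zeta_x$. A \emph{list} is a sequence $(i_1,b_1),\dots,(i_r,b_r)$ in which the $i_k\le n$ are distinct and each $|b_k|$ is a power of two in $[1/n,1]$. There are at most $(2n^2)^r$ lists of length $r$. Process a list in order, starting from $u=0$. If $|\E[u^*\xi_{i_k}]|\le1/n$, add $b_k\xi_{i_k}$ to $u$; otherwise reject the term. For a fixed list, the probability of at least $r/100$ rejections is at most $2^rn^{-9r}$. We have $\sum_{r\ge1}(4n^{-7})^r+n^2/L<1$. So we can fix distinct $\xi_i$ such that every list of length $r$ has fewer than $r/100$ rejections, for all $r\ge1$.

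Let $\Lambda$ be the best constant in $(S_q)$ for these $\xi_i$, and let $c\in\R^n$ be a unit vector. Round each $\max\{|c_i|,1/n\}$ up to a power of two. The resulting vector has Euclidean norm at most $3$, and $c$ is a convex combination of its sign changes. Arrange one such sign change as a list with $|b_1|\ge\dots\ge|b_n|$. Initial segments of lists are lists, so the $t$th rejection occurs after position $100t$. The rejected coefficients therefore have Euclidean norm at most $3/10$.

Let $B$ be the largest value of $\|u\|_q$ during the process. Summing \eqref{eq:smooth} over the accepted terms gives $B^2\le2B+36q$, so $B\le2+6\sqrt q$. Hence $\Lambda\le2+6\sqrt q+\frac3{10}\Lambda$, and $\Lambda\le12\sqrt q$.
\end{proof}

\begin{theorem}\label{th:vectors}
Let $2\le q<\infty$. For all large $n$ there are centered orthonormal random variables $\xi_1,\dots,\xi_n$ with the following properties.
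\begin{enumerate}
\item They satisfy $(S_q)$ with constant $12\sqrt q$, and $\big\||\xi_i|-1\big\|_q\le1/\log n$.
\item For each $1\le p<q'$ and $n\ge n_0(p,q)$, they all lie within $1/\log n$ of one subspace of $L^p(\Omega)$ of dimension at most
\[
\exp\big((\log n)^{1-c/\log\log\log n}\big)=n^{o(1)},\qquad c=c(p,q)>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=\lceil n^{1000q}\rceil$, and let $j$ be the largest integer with $4^j\le\log_2L$. Thus $j\sim\log_4\log n$. Take $M,K,h,W,P$ from Proposition \ref{pr:cube}, and put $\ell=L^{1/K}\ge2^M$. The first $M$ primes $\ell_1,\dots,\ell_M$ exceeding $\ell$ are at most $2^M\ell\le\ell^2$. With independent uniform signs $X(\cdot)$, define for $1\le x\le L$
\[
z(x)=\big(X(i,\,x\bmod\ell_i)\big)_{i\le M},\qquad\zeta_x=W(z(x))/\|W\|_2 .
\]
Distinct $x,y$ are congruent modulo fewer than $K$ of the primes. So each monomial of $W(z(x))$ contains a sign that is absent from $z(y)$, and the $\zeta_x$ are centered and orthonormal. Since $|\|W\|_2-1|\le e^{-j^3}$,
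\[
\|\zeta_x-h(z(x))\|_q\le3e^{-j^3},\qquad\|\zeta_x-P(z(x))\|_p\le4e^{-j^3}\le1/\log n .
\]
Also $\|\zeta_x\|_\infty\le2^{M/2}\le L^{1/(2q)}$ for large $n$, because $M\le\sqrt{\log_2L}$. Lemma \ref{le:select} now selects $n$ variables with property (1).

There are at most $M\ell^2$ signs in all. The variables $P(z(x))$ lie in the span of the products of at most $\deg P$ of them. This span has dimension at most
\[
(1+M\ell^2)^{\deg P}\le L^{3\deg P/K}\le\exp\big(3e^{-cj/\log j}\log L\big),
\]
which gives (2) with a smaller $c$.
\end{proof}

\subsection{Fields with a given covariance, for every $q$}
Placing these families side by side gives the example for all real $q\geq 2$, with an explicit rate.

\begin{theorem}\label{th:allq}
Let $2\le q<\infty$. There is a field with covariance $f$ that satisfies $(S_q)$, such that for all $D$, $1\le p<q'$ and $0<\epsilon<1$,
\[
\Np\le\exp\big(|\log\sigma|^{1-c/\log\log|\log\sigma|}\big)=\sigma^{-o(1)}
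\]
for all sufficiently small $\sigma$. Here $c=c(p,q)>0$.
\end{theorem}
\begin{proof}
On each large shell $\Gamma_{2^t}\setminus\Gamma_{2^{t-1}}$ place a family from Theorem \ref{th:vectors}, independently for different $t$. On the finitely many remaining sites place independent signs. By Remark \ref{re:union} and property (1), this is a $q$-noise.

Fix $p<q'$ and $\delta>0$. On all but finitely many shells, property (2) approximates each variable within $\delta$ in $L^p$. The vector of approximants takes values in a deterministic space of at most the stated dimension. On the other sites we keep all coordinates. Since $\Gamma_n$ meets $O(\log n)$ shells, each of size $O(n^d)$, we get
\[
r_p^\delta(n)\le\exp\big((\log n)^{1-c/\log\log\log n}\big)
\]
for large $n$, with a smaller $c$. Lemma \ref{le:transfer} completes the proof, after decreasing $c$ once more.
\end{proof}

\begin{remark}
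Theorems \ref{th:lower} and \ref{th:allq} determine the scaling exponent guaranteed by the covariance and $(S_q)$, for all $1\le p\le2\le q<\infty$. They do not determine the exact order below the threshold, which for $q>2$ lies between the bounds of Proposition \ref{pr:log} and Theorem \ref{th:allq}. We have proved strict stationarity only for even $q$, and we do not claim that the examples are ergodic.
\end{remark}

\end{document}
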